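# Advertise in Few Waves on Any Directed Network: A Horizon-Free Switching Bound with $\varepsilon$ Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an advertiser must switch its channels on and off when $n$ agents follow linear consensus dynamics on an arbitrary weighted directed network, channel capacities are constant, and costs are concave. The known bound of $n-1$ switches needs a real Laplacian spectrum, and on a directed cycle an exactly optimal campaign can switch arbitrarily often. We show that a slack $\varepsilon$ restores a bound of $O(n\log(n/\varepsilon))$ switches per channel, independent of the horizon, the weights and the budget. First, every campaign that stays a fraction $\varepsilon$ away from zero and from capacity has exactly the same outcome as a bang-bang campaign with that many switches. Second, if channel gains are non-negative, every campaign can be replaced by such a bang-bang campaign that moves each agent at least $1-\varepsilon$ times as far. Neither replacement raises the cost. For $n\ge3$ and $\varepsilon\le\min\{1/n,1/40\}$, the order of the bound is optimal. The results extend to all positive linear systems with no exponentially growing mode.

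## I. Introduction

Elections and product launches are decided by what people think on one particular day. An advertiser acts on those opinions through a few channels, and conversation then passes its message on and wears it down. Eshghi *et al.* [1] modeled this as the budgeted control of consensus dynamics, and found that the best campaign comes in waves. Under a non-degeneracy condition, each channel is either off or at capacity, and it switches at most $n-1$ times however long the campaign lasts. This bound turns a search over functions into a search over finitely many dates.

Their argument needs every eigenvalue of the network's Laplacian to be real. That covers symmetric influence and acyclic hierarchies, but not general networks of followers. When one-way links form a loop, a message returns as an echo, and the value of advertising oscillates in time. The conclusion itself then fails. Already with three agents, the number of switches needed for exact optimality is unbounded (§V).

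It is not clear that a little slack repairs this. A damped oscillator has only two states, yet it needs arbitrarily many switches at any small fixed slack as its damping tends to zero. A network can oscillate on many unrelated time scales, and its Laplacian can be far from normal. An objective such as a vote count can also react to an arbitrarily small error in the final opinions.

*Contributions:* For constant capacities and concave costs, we prove that $O(n\log(n/\varepsilon))$ switches per channel suffice on every directed network and for every horizon, in two senses (Theorem 1).

1. A campaign that keeps a margin $\varepsilon$ from both ends of each channel's range can be reproduced *exactly*. The channel gains may have any signs.
2. With non-negative gains, an arbitrary campaign can be matched up to a factor $1-\varepsilon$ *for all agents simultaneously*. So if budget and capacities are raised by the factor $1/(1-\varepsilon)$, few waves do at least as well for every non-decreasing objective, including the exact vote count.

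For $n\ge3$ and $\varepsilon\le1/40$, the directed cycle requires $\Omega(n\log(1/\varepsilon))$ switches in both senses. The worst-case order is therefore determined when also $\varepsilon\le1/n$. For larger $\varepsilon$ in this range, a gap of at most a factor $O(\log n)$ remains.

The proof shows that the response of any directed network is approximated, in relative error, by $O(n\log(n/\varepsilon))$ non-oscillating modes (Theorem 2). This rests on a fact about Laplacian spectra: persistent oscillations on different time scales draw on a common supply of order $n$ (Theorem 3).

## II. Literature Review

*Control of opinion dynamics:* The dynamics go back to Abelson [2] and Taylor [3]. Campaigns on such models have also been studied in discrete time [4] and with a prescribed finite number of campaign dates [5]. The closest work is [1], whose extension to digraphs assumes a real spectrum, a spanning tree and linear costs. We need none of these. In exchange we use a slack $\varepsilon$ and constant capacities.

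*Switching bounds:* The bound $n-1$ for real spectra is Feldbaum's classical theorem [6]. Dalin, Ovseevich and Margaliot [7] give conditions under which a dominant complex mode makes the number of switches grow at least linearly with the horizon. Sum-up rounding [8] applies to general systems, but its error is of first order in the mesh size, so its switching count depends on the horizon. The Hobby–Rice theorem [9] gives a horizon-free count for the particular control that is constant at half capacity. We know of no earlier result that reproduces general controls on arbitrary digraphs with a count independent of both horizon and weights. Our rounding step comes from the Markov moment problem [10], which is used for the heat equation in [11].

*Spectra of directed Laplacians:* Dmitriev and Dynkin [12] bounded the argument of a single eigenvalue. Baumann and Linnhoff-Popien [13] recently gave bounds on several arguments at once. Lemma 1 is a bound of that kind, for which we claim no novelty. Its short proof combines the matrix phases of Horn and Steinberg [14], applied to Laplacians in [15], with Obrechkoff's inequality [16]. Theorem 3 also takes the moduli of the eigenvalues into account. Its proof uses Wilson's algorithm [17] and the random forests studied by Avena and Gaudillière [18].

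*Rational approximation:* We borrow three standard devices: products of real Cayley factors, as in the ADI method [19]; the Hankel bound on impulse responses [20]; and the binomial splitting behind maximally flat filters [21].

## III. System Model Description

### A. Notation

There are $n\ge2$ agents and $m$ channels. Inequalities between vectors or matrices are entrywise. Eigenvalues are counted with algebraic multiplicity. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### B. Dynamics

Agent $i$ gives weight $a_{ij}\ge0$ to agent $j$. We assume neither symmetry nor connectivity. The Laplacian $L$ is defined by $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$. As in [1], opinions follow
$$\dot x(t)=-Lx(t)+Bu(t)+e(t),\qquad 0\le t\le T.$$
Here $B\in\mathbb R^{n\times m}$ holds the channel gains and $e$ is a given integrable drift. A campaign $u$ adds the *displacement*
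$$\Delta(u)=\int_0^Te^{-(T-t)L}Bu(t)\,dt$$
to the opinions that would prevail at time $T$ without advertising.

### C. Admissible Control Strategies

Channel $k$ has a constant capacity $\bar u_k>0$ and a concave, non-decreasing cost $c_k:[0,\infty)\to[0,\infty)$ with $c_k(0)=0$. A measurable campaign is *feasible* for the budget $r$ if
$$0\le u_k(t)\le\bar u_k,\qquad \sum_k\int_0^Tc_k(u_k(t))\,dt\le r.$$
It is a *$K$-switch campaign* if each $u_k$ is a step function with values in $\{0,\bar u_k\}$ and at most $K$ jumps.

On $[0,\bar u_k]$, concavity gives $c_k(u)\ge u\,c_k(\bar u_k)/\bar u_k$, with equality at both ends. Replacing $u_k$ by a bang-bang control with the same integral therefore never raises the cost.

### D. Problem Statement

The advertiser maximizes a non-decreasing function $J(x(T))$. Examples are a weighted sum of opinions, a sum of sigmoids, and the number of agents above their voting thresholds. We seek a number $K$, depending only on $n$ and a slack $\varepsilon$, for which $K$-switch campaigns can stand in for general ones.

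## IV. Results

We state the switching bound first and then the results on which it rests. The proofs are in Appendices A–D.

### A. Preliminaries

Let $\Lambda$ be the multiset of eigenvalues of $L$. It contains $0$, and by Gershgorin's theorem its non-zero elements have positive real part. The *quality* of a non-zero eigenvalue is
$$Q(\lambda)=|\lambda|/\operatorname{Re}\lambda\ge1.$$
When large, it is proportional to the number of oscillations that the mode completes before it fades.

For a finite multiset $\mathcal M$ closed under conjugation, let $\mathcal E(\mathcal M)$ be the space of real solutions of
$$\prod_{\mu\in\mathcal M}\Big(\frac d{ds}+\mu\Big)h=0.$$
Write $s=T-t$ for the time remaining. Every *response* $h(s)=\langle p,e^{-sL}b\rangle$ lies in $\mathcal E(\Lambda)$, and so do the constants. If $\mathcal M$ is real, Rolle's theorem shows that a non-zero member of $\mathcal E(\mathcal M)$ has at most $|\mathcal M|-1$ real zeros. This is the source of the bound in [1].

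For $0<\rho\le T$ and $f$ on $[0,T]$, put
$$\|f\|_\rho=\sup_{|E|=\rho}\frac1\rho\int_E|f(s)|\,ds.$$
For a non-negative response, $\rho\|h\|_\rho$ is the largest effect obtainable with airtime $\rho$ at unit capacity.

### B. Structural Results for Campaigns

**Theorem 1.** *Let $0<\varepsilon\le1/2$. For every network and horizon there is an integer $K\le Cn\ln(n/\varepsilon)$ such that the following hold for every feasible campaign $u$ in the model of §III.*

1. *If $\varepsilon\bar u_k\le u_k(t)\le(1-\varepsilon)\bar u_k$ for all $k$ and $t$, then some feasible $K$-switch campaign $v$ has $\Delta(v)=\Delta(u)$.*
2. *If $B\ge0$, then some feasible $K$-switch campaign $v$ has $\Delta(v)\ge(1-\varepsilon)\Delta(u)$.*

*In both cases $\int_0^Tv_k=\int_0^Tu_k$ for every $k$.*

**Corollary 1.** *Let $B\ge0$ and let $u$ be feasible. Multiply the budget and the capacities by $1/(1-\varepsilon)$. In the enlarged problem, one feasible $K$-switch campaign does at least as well as $u$ for every non-decreasing objective, continuous or not.*

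*Proof.* Take $v/(1-\varepsilon)$, with $v$ from part 2. Its displacement is at least $\Delta(u)$. By concavity its cost is at most $r/(1-\varepsilon)$. ∎

**Remark 1.** Suppose that $B\ge0$ and $J=\langle p,x(T)\rangle$ with $p\ge0$. Then part 2 gives a fraction $1-\varepsilon$ of the optimal gain with no extra resources.

### C. Replacing a Directed Network by Real Modes

**Theorem 2.** *For every Laplacian $L$, every $T>0$ and every $0<\varepsilon\le1/2$, there is a multiset $\mathcal M\subset[0,\infty)$ with $0\in\mathcal M$ and $|\mathcal M|\le Cn\ln(n/\varepsilon)$ such that*
$$\min_{g\in\mathcal E(\mathcal M)}\|h-g\|_\rho\le\varepsilon\|h\|_\rho\qquad\text{for all }h\in\mathcal E(\Lambda),\ 0<\rho\le T.$$

The error is measured against the size of $h$ on $[0,T]$. That size may be far smaller than the coefficients of $h$, or than its values after time $T$. Exact reproduction in Theorem 1 depends on this, because even the least controllable directions must be matched.

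### D. How Much a Network Can Oscillate

**Lemma 1.** *Every non-zero eigenvalue has $Q(\lambda)\le4n$, and*
$$\sum_{\lambda\in\Lambda,\ \lambda\ne0}Q(\lambda)\le8n(1+\ln n).$$

Eigenvalues of similar modulus and quality can share the real modes that replace them. Once they are counted together, the logarithm disappears.

**Theorem 3.** *For every Laplacian there is a set $\Lambda^*$ of non-zero eigenvalues with*
$$\sum_{\lambda^*\in\Lambda^*}Q(\lambda^*)\le Cn$$
*such that every non-zero eigenvalue $\lambda$ has a representative $\lambda^*\in\Lambda^*$ with $Q(\lambda^*)\ge Q(\lambda)/2$ and $|\lambda|/4\le|\lambda^*|\le4|\lambda|$.*

In the proof of Theorem 2, Lemma 1 bounds a one-time cost for clustered eigenvalues and Jordan blocks. Theorem 3 bounds the cost of each further digit of accuracy.

## V. A Worst-Case Study

The unweighted directed cycle shows that some slack is necessary, and that the dependence on it cannot be improved.

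**Proposition 1.** *Let $n\ge3$ and $\varepsilon>0$, and let $K\ge1$ be an integer with*
$$K<\frac{\cot(\pi/n)}{4\pi}\,\ln\frac1{2\pi\varepsilon}.$$
*There is an instance on the directed $n$-cycle, with one channel, non-negative gains and linear cost, on which both parts of Theorem 1 fail for this $K$.*

*Proof.* Index the agents modulo $n$. Let $a_{j,j+1}=1$ and $b_j=(1+\cos(2\pi j/n))/2$. Put
$$\gamma=1-\cos(2\pi/n),\qquad\omega=\sin(2\pi/n),\qquad\zeta(s)=e^{-\gamma s}\cos\omega s.$$
The response of agent $0$ is $(1+\zeta)/2$. Take unit capacity, cost $c_1(u)=u$, horizon $T=4\pi K/\omega$ and budget $T/2$. Since $\gamma/\omega=\tan(\pi/n)$, the hypothesis says that $e^{-\gamma T}>2\pi\varepsilon$.

Index controls by $s$. The control $u=\mathbf 1\{\zeta>0\}$ spends the whole budget. The horizon consists of $2K$ periods of $\cos\omega s$, so a feasible $K$-switch control $v$ is constant on at least $K$ of them. On each such period, $\int|\cos\omega s|\,|u-v|=2/\omega$. Since $\int v\le\int u$,
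$$\Delta_0(u)-\Delta_0(v)\ge\frac12\int_0^T|\zeta|\,|u-v|\ge\frac{Ke^{-\gamma T}}\omega=\frac{Te^{-\gamma T}}{4\pi}>\frac{\varepsilon T}2.$$
As $\Delta_0(u)\le T/2$, part 2 fails for $u$.

The control $u'=\varepsilon+(1-2\varepsilon)u$ is feasible and has margin $\varepsilon$. It satisfies $\Delta_0(u)-\Delta_0(u')=\frac\varepsilon2\int|\zeta|\le\varepsilon T/2$. Hence part 1 fails for $u'$. ∎

For $\varepsilon\le1/40$, the threshold in Proposition 1 is at least $cn\ln(1/\varepsilon)$. If also $\varepsilon\le1/n$, it matches Theorem 1 up to a constant factor.

## VI. Extension to Positive Systems and Signed Networks

**Proposition 2.** *Replace $L$ by a real $n\times n$ matrix $M$ of either of the following kinds.*

*(a) Its off-diagonal entries are non-positive and its eigenvalues have non-negative real parts.*

*(b) It satisfies $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$.*

*Then Theorem 2 and part 1 of Theorem 1 remain true. In case (a), so does part 2.*

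Case (a) covers every positive linear system with no exponentially growing mode. Case (b) covers stubborn agents [3] and antagonistic ties [22].

*Proof.* Appendix A uses only that the responses lie in $\mathcal E(\Lambda)$ and, for part 2, that they are non-negative. In case (a), $e^{-sM}\ge0$. So it suffices to find a Laplacian on $O(n)$ agents whose spectrum contains that of $M$, with multiplicities.

(a) Take the irreducible diagonal blocks of $M$. By the Perron–Frobenius theorem, each has a positive eigenvector, whose eigenvalue is non-negative by assumption. Conjugating by the diagonal matrix of that vector makes the row sums non-negative. Form the direct sum of these blocks. Add one agent who listens to nobody, and let every other agent give it a weight equal to that agent's row sum.

(b) Use the agents $(i,\pm1)$ and one agent $o$ who listens to nobody. Agent $(i,\sigma)$ gives weight $|M_{ij}|$ to $(j,-\sigma\operatorname{sgn}M_{ij})$ for each $j\ne i$ with $M_{ij}\ne0$. It gives weight $M_{ii}-\sum_{j\ne i}|M_{ij}|$ to $o$. The vectors with entries $\sigma f_i$ at $(i,\sigma)$ and $0$ at $o$ form an invariant subspace, on which this Laplacian acts as $M$. ∎

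**Remark 2.** Part 1 can fail if growing modes or time-varying capacities are allowed. In §V, take $b_j=\cos(2\pi j/n)$, and either replace $L$ by $L-\gamma I$ or use the capacity $e^{\gamma s}$. The damping disappears, and the same computation defeats every $K$ when $\varepsilon<1/(2\pi)$.

## VII. Summary and Discussion

With constant capacities, concave costs and a slack $\varepsilon$, a horizon-free number of waves suffices on every directed network. The slack is either a margin in the campaign to be reproduced or, for non-negative gains, a relative loss for each agent. For $n\ge3$ and $\varepsilon\le\min\{1/n,1/40\}$, the worst-case number of switches is $\Theta(n\log(1/\varepsilon))$.

Three limitations remain. We do not know whether the term $n\log n$ is needed at fixed $\varepsilon$. The constant $C$ produced by our proof is very large. Finally, Theorem 1 uses a fixed-point theorem, so it does not give an efficient algorithm for the switching times.

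## References

[1] S. Eshghi, V. M. Preciado, S. Sarkar, S. S. Venkatesh, Q. Zhao, R. D'Souza and A. Swami, "Spread, then target, and advertise in waves: Optimal budget allocation across advertising channels," arXiv:1702.03432, 2017.

[2] R. P. Abelson, "Mathematical models of the distribution of attitudes under controversy," in *Contributions to Mathematical Psychology*, 1964.

[3] M. Taylor, "Towards a mathematical theory of influence and attitude change," *Human Relations*, vol. 21, 1968.

[4] R. Hegselmann, S. König, S. Kurz, C. Niemann and J. Rambau, "Optimal opinion control: The campaign problem," arXiv:1410.8419, 2014.

[5] I.-C. Morărescu, V. S. Varma, L. Buşoniu and S. Lasaulce, "Space-time budget allocation policy design for viral marketing," arXiv:2011.08639, 2020.

[6] M. Athans and P. L. Falb, *Optimal Control*. McGraw-Hill, 1966, Theorem 6-8.

[7] O. Dalin, A. Ovseevich and M. Margaliot, "On the asymptotic switching density in time-optimal control of linear systems," arXiv:2609.07431, 2026.

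[8] S. Sager, H. G. Bock and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[9] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[10] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[11] L. Fardigola and K. Khalina, "Reachability and controllability problems for the heat equation on a half-axis," arXiv:1812.11208.

[12] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[13] M. Baumann and C. Linnhoff-Popien, "Can one hear the size of a clock?" arXiv:2611.10252, 2026.

[14] A. Horn and R. Steinberg, "Eigenvalues of the unitary part of a matrix," *Pacific J. Math.*, vol. 9, 1959.

[15] L. Qiu, D. Wang, X. Mao and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

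[16] N. Obrechkoff, "Sur un problème de Laguerre," *C. R. Acad. Sci. Paris*, vol. 177, 1923.

[17] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," in *Proc. STOC*, 1996.

[18] L. Avena and A. Gaudillière, "Random spanning forests, Markov matrix spectra and well distributed points," arXiv:1310.1723.

[19] E. Wachspress, *The ADI Model Problem*. Springer, 2013.

[20] K. Glover, R. F. Curtain and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[21] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory*, vol. 18, 1971.

[22] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[23] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

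[24] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966, ch. 4.

## Appendix A: Proof of Theorem 1

Displacements add over channels, and preserving each $\int u_k$ preserves feasibility (§III-C). So consider one channel with capacity $1$ and gain vector $b$, and index controls by $s$.

Let $\mathcal U$ be the set of measurable $w:[0,T]\to[0,1]$. It is convex, compact and metrizable in the weak-* topology. Take $\mathcal M$ from Theorem 2 with accuracy $\varepsilon/2$, and let $K=|\mathcal M|$.

**Lemma 2** (Markov–Krein rounding). *There is a continuous map $w\mapsto w^\sharp$ on $\mathcal U$ such that $w^\sharp$ is a $K$-switch control and $\int gw^\sharp=\int gw$ for all $g\in\mathcal E(\mathcal M)$.*

*Proof.* Add one real number to $\mathcal M$ to obtain $\mathcal M^+$. Extend a basis $g_1,\dots,g_K$ of $\mathcal E(\mathcal M)$ by $g_{K+1}$ to a basis of $\mathcal E(\mathcal M^+)$. Call the numbers $\int g_iv$ the moments of $v$. Among the $v\in\mathcal U$ with the same first $K$ moments as $w$, maximize the last moment.

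The resulting moment vector lies on the boundary of the compact convex set of all moment vectors. A supporting hyperplane gives a non-zero $g\in\mathcal E(\mathcal M^+)$ such that every maximizer also maximizes $\int gv$ over $\mathcal U$. The function $g$ has at most $K$ zeros. Hence the maximizer is unique and equals $\mathbf 1\{g>0\}$. Call it $w^\sharp$.

Suppose that $w_j\to w$ and $w_j^\sharp\to v$. Then $v$ and $w$ have the same vector $y$ of first $K$ moments. If $y$ is on the boundary of the set of such vectors, the hyperplane argument shows that only one control has these moments. Otherwise the maximal last moment, being concave in $y$, is continuous at $y$, so $v$ is a maximizer. In both cases $v=w^\sharp$. ∎

We use the Kakutani–Fan–Glicksberg theorem [23]: a correspondence from a non-empty compact convex subset of a locally convex space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

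**Part 1.** Let $w\in\mathcal U$ and $h\in\mathcal E(\Lambda)$. With $g$ from Theorem 2 for $\rho=T$,
$$\Big|\int h\,(w-w^\sharp)\Big|=\Big|\int(h-g)(w-w^\sharp)\Big|\le\varepsilon\int|h|.\tag{1}$$
Let $\mathcal Y=\{y\in L^\infty[0,T]:|y|\le\varepsilon\}$. The margin ensures that $u+y\in\mathcal U$ for $y\in\mathcal Y$. Map $y$ to the set of $y'\in\mathcal Y$ with
$$\int hy'=\int h\,\big(u+y-(u+y)^\sharp\big)\qquad\text{for all }h\in\mathcal E(\Lambda).$$
This set is convex, and it is non-empty by (1) and the Hahn–Banach theorem. The graph is closed by Lemma 2.

At a fixed point, $v=(u+y)^\sharp$ satisfies $\int hv=\int hu$ for all $h\in\mathcal E(\Lambda)$. This includes $h=1$ and every coordinate of $e^{-sL}b$.

**Part 2.** Let $\rho=\int u$. If $\rho=0$, take $v=0$. Otherwise let $\mathcal U_\rho=\{w\in\mathcal U:\int w=\rho\}$. Rounding preserves $\mathcal U_\rho$ because $0\in\mathcal M$. For every integrable $f$,
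$$\max_{w\in\mathcal U_\rho}\int|f|\,w=\rho\|f\|_\rho.$$

For a probability vector $p$, let $h_p(s)=\langle p,e^{-sL}b\rangle$, which is non-negative. Map a pair $(p,w)$ with $w\in\mathcal U_\rho$ to the set of pairs $(p',w')$ in which

- $p'$ minimizes $\int h_{p'}\,(w^\sharp-(1-\varepsilon)u)$ over probability vectors, and
- $w'$ maximizes $\int h_pw'$ over $\mathcal U_\rho$.

The values are non-empty and convex, and the graph is closed by Lemma 2. Let $(p,w)$ be a fixed point. Then $\int h_pw=\rho\|h_p\|_\rho$. With $g$ from Theorem 2,
$$\int h_pw^\sharp\ge\int h_pw-\int|h_p-g|\,(w+w^\sharp)\ge(1-\varepsilon)\rho\|h_p\|_\rho\ge(1-\varepsilon)\int h_pu.$$
So the minimum over $p'$ is non-negative. Taking each coordinate vector for $p'$ gives $\Delta(w^\sharp)\ge(1-\varepsilon)\Delta(u)$. ∎

## Appendix B: Proof of Theorem 2

Rescale time so that $T=1$, and fix $\ell\ge1+\ln n$. We construct $\mathcal M$ of size at most $Cn\ell$ with relative error at most $C(n\ell)^5e^{-\ell}$. Taking $\ell$ to be a large constant multiple of $\ln(n/\varepsilon)$ then proves the theorem.

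### 1) Tools

For $f$ on $[0,\infty)$, write $\|f\|=\sup\rho^{-1}\int_E|f|$, over all $E\subset[0,\infty)$ of measure $\rho$. Write $\|f\|_I=\|f\mathbf 1_I\|$ for an interval $I$. Shifts do not increase this norm. It is at most $\sup|f|$, and at least the integral of $|f|$ over any unit interval.

Let $A=-d/ds$ act on the complexification of $\mathcal E(\Lambda)$. Its spectrum is $\Lambda$, and $e^{-tA}f=f(\cdot+t)$.

A rational function $F$ of degree $k$ that is bounded on the right half-plane is the Laplace transform of a measure $m_F$ on $[0,\infty)$. Thus $F(A)f=\int f(\cdot+t)\,m_F(dt)$. The total variation of the measure satisfies [20]
$$\|m_F\|\le(2k+1)\sup_{i\mathbb R}|F|.\tag{2}$$
To see this, write $m_F=F(\infty)\delta_0+a(t)\,dt$. The operator with kernel $a(t+t')$ on $L^2(0,\infty)$ has rank at most $k$ and norm at most $\sup_{i\mathbb R}|F|$. Setting $t=t'$ in its singular value expansion gives $\int|a(2t)|\,dt\le k\sup_{i\mathbb R}|F|$.

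For $\mu>0$, put $\beta_\mu(z)=(\mu-z)/(\mu+z)$. For $\operatorname{Re}z\ge0$ we have $|\beta_\mu(z)|^2=1-4\mu\operatorname{Re}z/|z+\mu|^2$, so
$$|\beta_\mu(z)|\le\exp\Big(-\frac{2\mu\operatorname{Re}z}{(|z|+\mu)^2}\Big).\tag{3}$$

Let $\Omega=\prod_{\mu\in\mathcal N}\beta_\mu$ for a finite multiset $\mathcal N\subset(0,\infty)$. Let $U_\Omega$ be causal convolution with $m_\Omega$, that is, $U_\Omega f(s)=\int_{[0,s]}f(s-t)\,m_\Omega(dt)$. This is an isometry of $L^2(0,\infty)$. Its range consists of the functions whose Laplace transform vanishes on $\mathcal N$, with multiplicity. So $I-U_\Omega U_\Omega^*$ is the orthogonal projection onto $\mathcal E(\mathcal N)$. For exponentially decaying $f\in\mathcal E(\Lambda)$, this reads
$$f-U_\Omega\,\Omega(A)f\in\mathcal E(\mathcal N).\tag{4}$$

We also use Jackson's theorem [24] in the following form. If $f\in C^d[0,1]$ is real and $N\ge2d$, some polynomial of degree at most $N$ is uniformly within $(2/N)^d\sup|f^{(d)}|$ of $f$.

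**Lemma 3.** *Let $V$ be an $A$-invariant subspace on which the eigenvalues $\lambda_j$ of $A$ have $\gamma_j=\operatorname{Re}\lambda_j>0$. Let $\mathcal D$ be the union of the discs $|z-\lambda_j|\le\gamma_j/2$, and put*
$$P(z)=\operatorname{Re}z\sum_j\frac{\gamma_j}{|z+\bar\lambda_j|^2}.$$
*For $F$ holomorphic on $\operatorname{Re}z>0$, the norm of $F(A)$ on $V$ is at most $6n^2\max_{\mathcal D}|F|e^{50P}$.*

*Proof.* Let $\Theta(z)=\prod_j(z-\lambda_j)/(z+\bar\lambda_j)$, so that $\Theta(A)=0$ on $V$. For $z\in\partial\mathcal D$, the resolvent $(z-A)^{-1}$ is the value at $A$ of
$$w\mapsto\frac{1-\Theta(w)/\Theta(z)}{z-w}.$$
This rational function has degree at most $n$, and its poles are in the open left half-plane. On $i\mathbb R$ its modulus is at most $2/(|\Theta(z)|\operatorname{Re}z)$. By (2),
$$\|(z-A)^{-1}\|\le\frac{6n}{|\Theta(z)|\operatorname{Re}z}.$$

On $\partial\mathcal D$ we have $|z+\bar\lambda_j|\le|z-\lambda_j|+2\gamma_j\le5|z-\lambda_j|$ for every $j$. Therefore
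$$\frac{|z+\bar\lambda_j|^2}{|z-\lambda_j|^2}=1+\frac{4\gamma_j\operatorname{Re}z}{|z-\lambda_j|^2}\le1+\frac{100\gamma_j\operatorname{Re}z}{|z+\bar\lambda_j|^2},$$
which gives $1/|\Theta|\le e^{50P}$. Each circle contributes at most $2\pi$ to $\int_{\partial\mathcal D}|dz|/\operatorname{Re}z$. Cauchy's formula for $F(A)$ completes the proof. ∎

### 2) Separating slow and fast modes

Let $d=\lceil8000n\ell\rceil$. Take $h\in\mathcal E(\Lambda)$ with $\|h\|_{[0,1]}=1$, so that $\int_0^1|h|\le1$.

Choose $\varrho\in[1/4,1/2]$ at distance at least $1/(10n)$ from each of the $n$ numbers $|e^{-\lambda/d}-1|$, $\lambda\in\Lambda$. Let
$$\mathcal C=\{-d\operatorname{Log}\xi:|\xi-1|=\varrho\}.$$
This curve avoids $\Lambda$, lies in $|z|\le d$, and has length at most $2\pi d$. It encloses the disc $|z|\le d/5$. Write $h=h_0+h_1$, where $h_0$ belongs to the eigenvalues inside $\mathcal C$ and $h_1$ to those outside. Both parts are real, since $\mathcal C$ is symmetric about the real axis.

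Consider
$$G(z)=\prod_{\lambda\in\Lambda}(e^{-z/d}-e^{-\lambda/d})=\sum_{k=0}^nG_ke^{-kz/d}.$$
We have $G(A)=0$ and $\sum_k|G_k|\le2^n$, and $|G|\ge(10n)^{-n}$ on $\mathcal C$. From $G(A)=0$,
$$G(z)(z-A)^{-1}=-\sum_kG_k\int_0^{k/d}e^{-z(k/d-t)}e^{-tA}\,dt.$$
Applying this to $h$ and evaluating at $0$ gives $|((z-A)^{-1}h)(0)|\le(20en)^n$ on $\mathcal C$. Cauchy's formula now yields
$$h_0(s)=\int_{\mathcal C}e^{-zs}\,\sigma(dz),\qquad\|\sigma\|\le d(20en)^n\le e^d,\tag{5}$$
for a complex measure $\sigma$. In particular $|h_0^{(k)}(s)|\le d^ke^{d(1+s)}$ for all $k\ge0$ and $s\ge0$.

### 3) Two estimates for the fast modes

Let $V$ be the spectral subspace of the eigenvalues $\lambda_j$ outside $\mathcal C$, and use the notation of Lemma 3. If $V=\{0\}$, the estimates involving $h_1$ below are trivial.

Since $|\lambda_j|>d/5$, Lemma 1 gives $\gamma_j\ge400\ell$ and $\sum_j1/\gamma_j\le1/200$. On $\mathcal D$ it follows that $50P(z)\le\operatorname{Re}z/4$ and $\operatorname{Re}z\ge200\ell$. By Lemma 3, $\|e^{-A/2}\|\le6n^2e^{-50\ell}\le1/2$ on $V$. Hence
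$$\|f\|\le2\|f\|_{[0,1/2]}\qquad(f\in V).\tag{6}$$
With (5), this gives the crude bound $\|h_1\|\le2(1+e^{2d})\le e^{3d}$.

Next, take $\Lambda^*$ from Theorem 3 and define
$$\Omega_1=\prod_j\beta_{|\lambda_j|}^{\lceil225Q(\lambda_j)\rceil}\ \prod_{\lambda^*\in\Lambda^*}\beta_{|\lambda^*|}^{\lceil26Q(\lambda^*)\ell\rceil}.$$
Its degree is at most $Cn\ell$, by Lemma 1 and Theorem 3.

For $\operatorname{Re}z\ge0$ we have $|z+\bar\lambda_j|\ge\gamma_j$, so $|z|+|\lambda_j|\le3Q(\lambda_j)|z+\bar\lambda_j|$. Thus
$$\frac{\gamma_j}{|z+\bar\lambda_j|^2}\le\frac{9Q(\lambda_j)|\lambda_j|}{(|z|+|\lambda_j|)^2}.$$
By (3), the first product in $\Omega_1$ has modulus at most $e^{-50P(z)}$.

In the disc around $\lambda_j$ we have $|z|\le\frac32|\lambda_j|$ and $\operatorname{Re}z\ge|\lambda_j|/(2Q(\lambda_j))$. If $\lambda^*$ represents $\lambda_j$, then (3) gives $|\beta_{|\lambda^*|}(z)|\le e^{-1/(13Q(\lambda_j))}$ there. So the second product has modulus at most $e^{-\ell}$ on $\mathcal D$. By Lemma 3,
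$$\|\Omega_1(A)f\|\le6n^2e^{-\ell}\|f\|\qquad(f\in V).\tag{7}$$

### 4) Removing the cancellation between the two parts

Applying (7) to $h_1$ is not enough, because $h_0$ and $h_1$ may be exponentially large and nearly cancel on $[0,1]$. We therefore pass $h_1$ through two filters. One output has moderate size and the other is very smooth.

Let $\mu=100d$ and $R(z)=\mu/(\mu+z)$. Then $\beta_\mu=R^2-(1-R)^2$. Expand
$$\Omega_0:=\beta_\mu^{2d}=\sum_{j=0}^{2d}\binom{2d}jR^{2j}\big(-(1-R)^2\big)^{2d-j}=\varphi+\psi,$$
where $\varphi$ collects the terms with $j<d$. Put $f_1=\varphi(A)h_1$ and $f_2=\psi(A)h_1$.

*The function $f_1$ has moderate size.* We use three properties of $\varphi$.

- On $i\mathbb R$ we have $|R|^2+|1-R|^2=1$, so $|\varphi|\le1$. By (2), $\|m_\varphi\|\le8d+1$.
- With the weight $e^{\mu t/2}$, the measures $m_R$ and $m_{1-R}$ have total variations $2$ and $3$. So $m_\varphi$ has weighted variation at most $13^{2d}$, and
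$$\int_{t>1/2}e^{d\cdot t}\,|m_\varphi|(dt)\le13^{2d}e^{-49d/2}\le e^{-19d}.$$
- For $|z|\le d$ we have $|1-R|\le1/99$ and $|R|^2\le2$, so $|\varphi(z)|\le33^{-2d}$.

Now write
$$f_1=\int_{[0,1/2]}h(\cdot+t)\,m_\varphi(dt)+\int_{t>1/2}(h_0+h_1)(\cdot+t)\,m_\varphi(dt)-\varphi(A)h_0,$$
and take norms on $[0,1/2]$. The first term involves only values of $h$ on $[0,1]$, so it is at most $8d+1$. The second is at most $(e^{2d}+e^{3d})e^{-19d}\le1$. By (5), the third is at most $e^{2d}33^{-2d}\le1$. Since $f_1\in V$, (6) gives
$$\|f_1\|\le22d.\tag{8}$$

*The function $f_2$ is nearly a polynomial.* We have $\psi=R^{2d}X$ with $\|m_X\|\le5^{2d}$. Also $zR=\mu(1-R)$, so
$$z^d\psi=\mu^d(1-R)^dR^dX.$$
Splitting the half-line into unit intervals shows that $\sup|R(A)f|\le2\mu\|f\|$. Hence
$$\sup|f_2^{(d)}|\le2\mu(50\mu)^de^{3d}.$$
Let $N$ be a sufficiently large constant multiple of $d$. By Jackson's theorem and (5), there are polynomials $q_0,q_2$ of degree at most $N$ with
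$$\sup_{[0,1]}|h_0-q_0|\le e^{-d},\qquad\sup_{[0,1]}|f_2-q_2|\le e^{-d}.\tag{9}$$

### 5) Assembling the approximation

Put
$$g_0=h_1-U_{\Omega_0}(f_1+f_2),\qquad g_1=f_1-U_{\Omega_1}\Omega_1(A)f_1.$$
By (4), their exponents are among the zeros of $\Omega_0$ and $\Omega_1$ respectively. By (2), (7) and (8), $\|f_1-g_1\|\le C(n\ell)^4e^{-\ell}$. Define
$$g=q_0+g_0+U_{\Omega_0}(g_1+q_2).$$

Let $\mathcal M$ consist of $N+1$ copies of $0$ and the zeros of $\Omega_0\Omega_1$, with multiplicity. It has at most $Cn\ell$ elements, and it depends on neither $h$ nor $\rho$. The Laplace transform of $g$ is strictly proper, and its denominator divides $\prod_{\mu'\in\mathcal M}(z+\mu')$. So $g\in\mathcal E(\mathcal M)$. Finally,
$$h-g=(h_0-q_0)+U_{\Omega_0}\big((f_1-g_1)+(f_2-q_2)\big).$$
The operator $U_{\Omega_0}$ is causal and has norm at most $4d+1$. With (9), this gives $\|h-g\|_{[0,1]}\le C(n\ell)^5e^{-\ell}$. ∎

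## Appendix C: Proof of Lemma 1

We show that if $k$ non-zero eigenvalues have argument at least $\pi/2-\alpha$, then $\alpha\ge\pi k/(8n)$. Since $1/\sin\alpha\le\pi/(2\alpha)$ on $(0,\pi/2]$, the $k$-th largest quality in the closed upper half-plane is then at most $4n/k$. Summing over both half-planes proves the lemma.

By continuity of eigenvalues, we may assume that $a_{ij}>0$ for all $i\ne j$. Let $\nu$ be a positive row vector with $\nu L=0$, and put $E=\operatorname{diag}(\nu)L$. Both $E$ and $E^T$ are Laplacians. Write $E=S+iH$ with $S$ and $H$ Hermitian. Both matrices annihilate constants, and $S$ is positive definite modulo constants. Let the eigenvalues of $H$ relative to $S$ on this quotient be $\cot\theta_j$, with $0<\theta_1\le\dots\le\theta_{n-1}<\pi$.

Delete the last row and column of
$$E+zE^T=(1+z)S+i(1-z)H$$
and take the determinant. This polynomial in $z$ has degree $n-1$ and zeros $e^{-2i\theta_j}$. By the matrix-tree theorem, its coefficients are non-negative. Obrechkoff's inequality [16] says that such a polynomial has at most $2a(n-1)/\pi$ non-zero roots with $|\arg z|\le a$, for $0<a<\pi/2$. Hence $\theta_j\ge\pi j/(4n)$ when $\theta_j<\pi/4$. Otherwise the same inequality is trivial.

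The subspace $\{f:\nu f=0\}$ is $L$-invariant and complementary to the constants. By Schur's theorem, it contains a $k$-dimensional invariant subspace carrying the chosen eigenvalues $\lambda_1,\dots,\lambda_k$. In a suitable $\nu$-orthonormal basis, $L$ acts there as an upper triangular matrix $Y=S'+iH'$, where $S'$ and $H'$ are the restrictions of the two forms. Let $\kappa_1\ge\dots\ge\kappa_k$ be the eigenvalues of $H'$ relative to $S'$.

Since $\det Y=\det S'\prod_j(1+i\kappa_j)$,
$$\sum_j\arg\lambda_j=\sum_j\arctan\kappa_j$$
modulo $2\pi$. Deforming $Y$ linearly to the identity shows that the equality is exact. The min-max principle gives $\kappa_j\le\cot\theta_j$. Therefore
$$k\alpha\ge\sum_{j\le k}\Big(\frac\pi2-\arg\lambda_j\Big)\ge\sum_{j\le k}\theta_j\ge\frac{\pi k^2}{8n}.\qquad∎$$

## Appendix D: Proof of Theorem 3

A mode of quality $Q$ acts as a clock with about $Q$ distinguishable readings. We show that each reading makes a random forest sensitive to one particular time scale, and that the total sensitivity over all scales is at most $n$.

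Let $X$ be the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. For $q>0$, let $\tau$ be an independent exponential time of rate $q$. The transition matrix of $X$ over the time $\tau$ is $R_q=q(qI+L)^{-1}$.

A *rooted forest* declares each agent a root or assigns it one outgoing edge, without creating a cycle. The law $\mathbb F_q$ gives a forest probability proportional to $q^{\#\text{roots}}$ times the product of its edge weights.

By Wilson's theorem [17], [18], this law can be sampled as follows. Visit the agents in any fixed order. From each, run an independent copy of $X$ until it is killed at rate $q$ or meets the part of the forest already built. Add the loop erasure of its path. If the walk was killed, its last position becomes a root.

Let $D(q)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb F_q\,\|\,\mathbb F_{2q})$. Let $\bar n(q)\in[1,n]$ be the mean number of roots. The divergences in the two directions add up to $(\bar n(2q)-\bar n(q))\ln2$. Telescoping gives
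$$\sum_{k\in\mathbb Z}D(2^k)\le n.\tag{10}$$

**Lemma 4.** *Let $f\in\mathbb R^n$ and $\delta,\kappa>0$, and put $w=11\delta/\kappa$. Suppose that the values of $f$ at the agents $y_1,\dots,y_N$ are pairwise at least $w$ apart, and that each $y=y_i$ satisfies*
$$\mathbb E_y\sup_{t\le\tau}|f(X_t)-f(y)|^2\le\delta^2,\qquad|R_{2q}f(y)-R_qf(y)|\ge\kappa\delta.\tag{11}$$
*Then $D(q)\ge\kappa^4N/32$.*

*Proof.* Let $\theta$ be the total variation distance between $R_q(y,\cdot)$ and $R_{2q}(y,\cdot)$. These are the laws of $X_\tau$ and $X_{\tau/2}$, so $f-f(y)$ has second moment at most $\delta^2$ under both. The Cauchy–Schwarz inequality gives $\kappa\delta\le(2\theta)^{1/2}(2\delta^2)^{1/2}$. Thus $\theta\ge\kappa^2/4$.

Order the $y_i$ by their $f$-values, and start Wilson's algorithm with them. Let $F_i$ be the partial forest after $i$ walks. It consists of the paths from $y_1,\dots,y_i$ to their roots, so it is a function of the final forest.

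Let $\eta_i$ be the conditional probability, given $F_{i-1}$, that walk $i$ meets $F_{i-1}$ before it is killed at rate $q$. At rate $2q$ this probability is no larger. Given $F_{i-1}$, the laws of the endpoint of walk $i$ under the two rates are therefore at distance at least $\kappa^2/4-2\eta_i$. That endpoint is determined by $F_{i-1}$ and $F_i$.

At rate $q$, continue each walk until its killing time. Let $Z_i$ be the largest deviation of $f$ from $f(y_i)$ along walk $i$. If walk $i$ meets $F_{i-1}$, then $Z_i+Z_j\ge(i-j)w$ for some $j<i$. By Chebyshev's inequality,
$$\mathbb E\eta_i\le\sum_{l\ge1}\frac{4\delta^2}{l^2w^2}\le\frac{\kappa^2}{16}.$$
So the conditional distance has mean at least $\kappa^2/8$. By Pinsker's and Jensen's inequalities, the conditional divergence of $F_i$ given $F_{i-1}$ has mean at least $\kappa^4/32$. The chain rule and the data-processing inequality complete the proof. ∎

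**Lemma 5.** *If $\lambda$ is a non-zero eigenvalue of quality $Q$ and $64Q|\lambda|\le q\le128Q|\lambda|$, then $D(q)\ge cQ$.*

*Proof.* Dividing both $L$ and $q$ by $|\lambda|$ does not change the forest laws, so assume that $|\lambda|=1$. For real $f$, define
$$\Gamma(f)_i=\sum_ja_{ij}(f_i-f_j)^2,\qquad\text{so that}\quad\Gamma(f)=2fLf-L(f^2).$$

*Step 1: a clock.* Let $L\chi=\lambda\chi$ with $\max_j|\chi_j|=|\chi_o|=1$. Let $\nu$ be row $o$ of $R_{1/2}$, a probability vector. With $\mathbf e_o$ the coordinate row vector, $\nu L=(\mathbf e_o-\nu)/2$. So $\|\nu L\|_1\le1$.

The number $\nu L\chi=\lambda\chi_o/(1+2\lambda)$ has modulus at least $1/3$. Multiply $\chi$ by a unimodular constant to make it positive. Put $f=\operatorname{Re}\chi$ and $g=Lf$. Then
$$\|g\|_\infty\le1,\qquad\|Lg\|_\infty\le1,\qquad\nu g\ge\tfrac13,\qquad\nu\Gamma(g)\le3.$$

Next, $\Gamma(f)\le\Gamma(\operatorname{Re}\chi)+\Gamma(\operatorname{Im}\chi)=(2/Q)|\chi|^2-L|\chi|^2$. Moreover $\nu L|\chi|^2=(1-\nu|\chi|^2)/2\ge0$. The resolvent identity gives $R_{1/2}R_q=(qR_{1/2}-\frac12R_q)/(q-\frac12)\le2R_{1/2}$. Together these yield
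$$\nu\Gamma(f)\le\frac{256}q,\qquad\nu R_q\Gamma(f)\le\frac{512}q.\tag{12}$$

*Step 2: agents at which the clock is reliable.* Let
$$\mathcal G=\{y:\ g(y)\ge1/6,\ \ R_q\Gamma(f)(y)\le6144/q\}.$$
The first condition holds on a set of $\nu$-measure at least $1/6$. By (12), the second fails on a set of measure at most $1/12$. So $\nu(\mathcal G)\ge1/12$.

Start $X$ at $y\in\mathcal G$. The process $f(X_t)-f(y)+\int_0^tg(X_{t'})\,dt'$ is a martingale. Its second moment at time $\tau$ is $R_q\Gamma(f)(y)/q\le6144/q^2$. Doob's inequality and $\mathbb E\tau^2=2/q^2$ give the first condition in (11), with $\delta=160/q$.

We also have $R_qf=f-g/q+R_qLg/q^2$. Since $q\ge64$,
$$R_{2q}f(y)-R_qf(y)\ge\frac1{12q}-\frac5{4q^2}\ge\frac1{16q}.$$
This is the second condition in (11), with $\kappa=1/2560$.

*Step 3: these agents show many different readings.* Let $w=11\delta/\kappa$. Then $qw$ is an absolute constant larger than $4\cdot10^6$. Choose a maximal family $y_1,\dots,y_N\in\mathcal G$ whose $f$-values are pairwise at least $w$ apart. Note that $N\ge1$.

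Define $\Phi$ by $\Phi(-\infty)=0$ and
$$\Phi'(z)=\big(1-\operatorname{dist}(z,f(\mathcal G))/w\big)_+.$$
The function $\Phi'$ is $(1/w)$-Lipschitz and equals $1$ on $f(\mathcal G)$. By maximality it vanishes farther than $2w$ from the values $f(y_i)$. So $0\le\Phi\le4Nw$.

We have the two identities
$$L\big(g\Phi(f)\big)_i=\Phi(f_i)(Lg)_i+\sum_ja_{ij}\,g_j\big(\Phi(f_i)-\Phi(f_j)\big),$$
$$\sum_ja_{ij}\,g_j(f_i-f_j)=g_i^2-\sum_ja_{ij}(g_i-g_j)(f_i-f_j).$$
Expanding $\Phi$ to first order at $f_i$ and using the Cauchy–Schwarz inequality gives
$$\Phi'(f)\,g^2\le L\big(g\Phi(f)\big)-\Phi(f)Lg+\sqrt{\Gamma(f)\Gamma(g)}+\frac{\Gamma(f)}{2w}.$$
Integrate against $\nu$. The left side is at least $\nu(\mathcal G)/36$. By Step 1,
$$\frac1{432}\le8Nw+\sqrt{\frac{768}q}+\frac{128}{qw}.$$
The last term is below $1/864$. As $N\ge1$, it follows that
$$\frac1{864}\le8(qw)\frac Nq+\sqrt{768\,\frac Nq}.$$
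Hence $N\ge cq\ge cQ$, and Lemma 4 gives $D(q)\ge cQ$. ∎

To finish the proof of Theorem 3, assign to each non-zero eigenvalue the power of two $q(\lambda)$ in $[64Q(\lambda)|\lambda|,\,128Q(\lambda)|\lambda|)$. Put two eigenvalues in the same class if they share both $q(\lambda)$ and $\lfloor\log_2Q(\lambda)\rfloor$. Within a class, qualities differ by less than a factor $2$ and moduli by less than a factor $4$. Let $\Lambda^*$ contain one eigenvalue from each class.

The representatives with a given value $q$ have qualities in distinct dyadic ranges. Their sum is at most four times the largest, and hence at most $CD(q)$ by Lemma 5. Summing over $q$ and using (10) gives $\sum_{\lambda^*\in\Lambda^*}Q(\lambda^*)\le Cn$. ∎
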